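# The Self-Noise Floor of Group Thresholding: The Price of Verifiability

Claude

*Autonomous unpublished manuscript*

**Abstract.** Group thresholding (GroTh) selects the groups of predictors that are most correlated with a response. Bajwa and Mixon showed that, for arbitrary coefficients and most models, it finds every group above a self-noise floor, and they bounded that floor through the easily computed worst-case group coherence $\mu$. This paper asks how far their bound can be from the true floor, and whether another efficiently computable bound can come closer. Both answers are governed by the group size $r$. Up to logarithmic factors, coherence overestimates the floor by at most $r^{1/2}$, and by at most $r^{1/4}$ on designs of near-optimal coherence and spectral norm. Unless $\mathsf{NP}\subseteq\mathsf{BPP}$, no polynomial-time algorithm improves either exponent, even on designs with the group coherence property.

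## I. Introduction

### A. Motivation and Background

A guarantee for model selection is most useful when its hypotheses can be checked on the design matrix at hand. The analysis of GroTh in [1] has this feature. The design consists of $m$ groups of $r$ predictors, the nonzero coefficients are arbitrary, and only their location is random. Under the *group coherence property*, which can be checked in polynomial time, GroTh finds every group whose share of the coefficient norm exceeds a multiple of $\mu\sqrt{\log m}$, except on a fraction $O(1/m)$ of the models.

Each design also has a *true* floor, namely the smallest share for which this guarantee holds. Coherence summarizes a design by one number, so one might expect a finer computation to locate the true floor much more accurately. We ask whether that is so.

### B. The Price of Verifiability and Our Contributions

We first prove a converse to [1]. For model order $k$, the true floor is at least a constant times $\min\{\mu r^{-1/2},k^{-1/2}\}$. The exponent improves to $1/4$ when the coherence and spectral norm are of optimal order.

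We then show that, within these ranges, it is computationally hard even to tell one end from the other. Thus no efficient computation has a better worst-case exponent than coherence.

### C. Relationship to Previous Work

Checkable sufficient conditions for random-support guarantees appear in [2], [5] for single predictors and in [1], [3] for groups. Calderbank, Thompson and Xie [4] study how small the group coherences can be. These works do not compare a certificate with the true performance of the same design.

Hardness of certification is known for the restricted isometry and null space properties [6], [7], and approximate certification of restricted isometry is also hard [8]. There the difficulty is to search through supports. Here the support is random, and hardness holds already for $k=3$, where all supports can be listed. It comes from the arbitrary directions of the coefficients. We know of no earlier hardness result for a guarantee of this kind.

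We borrow three ideas. Kronecker designs, and random signs for reducing average coherence, are used in [4]. Ramesh, Murthy and Tyagi [9] exploit, for random measurement matrices, the fact that sorting ignores a bias common to all statistics. That fact is why the floor can lie far below $\mu$.

### D. Mathematical Convention

We write $|\cdot|$ for the Euclidean norm of a vector, $\|\cdot\|$ for the spectral norm, and $\|\cdot\|_F$ for the Frobenius norm. The letters $c,C$ denote positive absolute constants that may change between lines, and $o(1)$ refers to $r\to\infty$.

### E. Organization

Section II states the results, Section III proves them, and Section IV concludes. The Appendix collects the standard tools.

## II. The Self-Noise Floor of GroTh

### A. Problem Formulation

Let $X=[X_1\ \cdots\ X_m]$ be $n\times p$, with $p=rm\ge n$ and $X_i^TX_i=I_r$. Put
$$\mu=\max_{i\ne j}\|X_i^TX_j\|,\qquad \nu=\frac1{m-1}\max_i\Big\|\sum_{j\ne i}X_i^TX_j\Big\|.$$
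The group coherence property requires $\mu\le c_\mu/\sqrt{\log m}$ and $\nu\le c_\nu\mu\sqrt{r\log m/n}$. We fix $c_\nu=4$ and any $c_\mu\in(0,1/2]$.

Fix nonzero $z_1,\dots,z_k\in\mathbb R^r$, and let $\pi=(\pi_1,\dots,\pi_k)$ be a uniformly random tuple of distinct indices, called *active*. The response is $y=\sum_jX_{\pi_j}z_j$. GroTh returns the set $\widehat{\mathcal K}$ of the $k$ indices with the largest $|f_i|$, where $f_i=X_i^Ty$. Ties may be broken by any fixed rule.

**Definition 1 (True floor).** $\varphi_\delta(X,k)$ is the infimum of those $\lambda\ge0$ such that, for every $z=(z_1,\dots,z_k)$,
$$\Pr_\pi\Big(\{\pi_j:|z_j|>\lambda|z|\}\not\subset\widehat{\mathcal K}\Big)\le\delta .$$
We write $\varphi$ for $\varphi_\delta$ with $\delta=1/(100m)$.

Let $\beta_i=z_j$ if $i=\pi_j$, and $\beta_i=0$ otherwise. Lemmas 1 and 2 of [1] give, for $k\le m/2$ and $\nu\sqrt k\le\lambda<1$,
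$$\Pr\big(\max_i|f_i-\beta_i|\ge\lambda|z|\big)\le e^2m\exp\big(-c(\lambda-\nu\sqrt k)^2/\mu^2\big).$$
Outside this event, every group with $|z_j|>2\lambda|z|$ is returned. Also $\varphi\le1$ always. Hence the group coherence property and $2rk\le n$ imply
$$\varphi(X,k)\le C\mu\sqrt{\log m}.\tag{1}$$

**Definition 2.** A design is *near-optimal* if $p\ge2n$, $\mu\le3\sqrt{r/n}$ and $\|X\|^2\le4p/n$.

The name reflects the bound $\|X\|^2\ge p/n$ and the Welch bound $\mu^2\ge(p-n)/(n(m-1))$; see [4].

### B. Main Results and Discussion

**Theorem 1 (Converse to the coherence bound).** Let $2\le k\le m/2$.

(a) If $\mu\le1/2$, then $\varphi(X,k)\ge\frac18\min\{\mu r^{-1/2},k^{-1/2}\}$.

(b) If $X$ is near-optimal, $k\ge3$ and $n\ge Cr$, then $\varphi(X,k)\ge c\min\{\mu r^{-1/4},k^{-1/2}\}$.

**Theorem 2 (No efficient improvement).** Fix $\epsilon\in(0,1/8)$ and $\kappa\in\{1/2,1/4\}$. Unless $\mathsf{NP}\subseteq\mathsf{BPP}$, no randomized polynomial-time algorithm, given a rational design $X$ and $k$, distinguishes between
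$$\varphi_{r/m}(X,k)\ge\mu r^{-\epsilon}\qquad\text{and}\qquad\varphi_{1/(rm)}(X,k)\le\mu r^{-\kappa+\epsilon}.$$
This holds even if $X$ has the group coherence property, $2rk\le n$, $\log m=O(\log r)$, and in addition:

- for $\kappa=1/2$, $n\le p^{1/7}$;
- for $\kappa=1/4$, $X$ is near-optimal and $\mu$ is within a factor $1+o(1)$ of the Welch bound.

The order $k$ may be any constant at least $3$, or any efficiently computable function of $r$ with $3\le k\le r$.

Consider designs to which (1) applies. By Theorem 1, that bound is within a factor $O(\sqrt{r\log m})$ of the truth whenever $2\le k\le r/\mu^2$. Under the hypotheses of part (b), it is within $O(r^{1/4}\sqrt{\log m})$ throughout the range $2rk\le n$. By Theorem 2, the respective factors $r^{1/2-\epsilon}$ and $r^{1/4-\epsilon}$ cannot be achieved in polynomial time for any $\epsilon>0$.

Since $\varphi_\delta$ is nonincreasing in $\delta$, the hardness covers every $\delta\in[1/(rm),r/m]$, including the value $e^2/m$ used in [1]. These large gaps are specific to groups. For $r=1$ and $k\le\mu^{-2}$, coherence determines the floor up to $O(\sqrt{\log m})$.

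## III. Proof of the Main Results

We first describe the designs used for Theorem 2. Almost all inactive groups will have nearly the same correlation with the response. A few *detector* groups can rise above this common level, but only when two coefficient vectors encode an independent set in a graph.

**Parameters.** Let $G$ be a graph on $\{1,\dots,N\}$, $N\ge2$, with independence number $\alpha(G)$. Let $r\ge N^3$ be sufficiently large and let $3\le k\le r$. Take the least multiple $t$ of $4$ with $M:=N^{t/4}\ge r^4$, so that $M\le r^5$. Let $m$ be the power of $4$ in $[M^{40},4M^{40})$, and set
$$s=\lfloor\sqrt m/M\rfloor,\quad L=8t+16,\quad \eta=\frac1{2L(N+1)},\quad \tau=C_0\sqrt{\frac{\log m}r},$$
where $C_0$ is a large constant. Then $1/\eta\le CN\log r$ and $\tau\le\eta/2$.

**Tests.** Index the coordinates of $\zeta\in\mathbb R^r$ starting from $0$. For each of the $M^4$ tuples $S\in\{1,\dots,N\}^t$, define
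$$Q_S(\zeta)=\zeta_0^2-4\sum_{v\in S}(\zeta_v-\zeta_0)^2-4\sum_{v\sim S}\zeta_v^2 .$$
The first sum runs over the distinct entries of $S$, and the second over the vertices adjacent to some entry. We have $-(4t+8)|\zeta|^2\le Q_S(\zeta)\le|\zeta|^2$. So there is a positive semidefinite $B_S$ with
$$2|B_S\zeta|^2=(1-\eta)|\zeta|^2+Q_S(\zeta)/L,\qquad\|B_S\|^2\le\tfrac34\le1-\eta.\tag{2}$$

**Base vectors.** We choose unit vectors $x_1,\dots,x_m$ and signs $\sigma_{ab}$ such that $\langle x_a,x_b\rangle=\sigma_{ab}\mu_0+O(\mu_0^2)$ for $a\ne b$.

- For $\kappa=1/2$, let $\mu_0=1/M$ and $x_a=(\sqrt{\mu_0},\sqrt{1-\mu_0}\,x_a')$. The $x'_a$ are unit vectors in $\mathbb R^{M^5}$ with pairwise inner products at most $M^{-2}$ in modulus. Random vectors have this property with probability $1-o(1)$, and we fix such a choice. Here all $\sigma_{ab}=1$. Put $\theta=0$.
- For $\kappa=1/4$, let $\mu_0=1/(\sqrt m-1)$, and let $Z$ be the $m\times m$ Kronecker power of $2I_4-\mathbf 1\mathbf 1^T$. It is a symmetric sign matrix with unit diagonal and $Z^2=mI$. Take the $x_a$ with Gram matrix $\mu_0(\sqrt m\,I-Z)$. They form an equiangular tight frame in dimension $(m-\sqrt m)/2$. Put $\theta=2\tau$.

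In both cases $m^{-1/2}\le\mu_0\le r^{-4}$.

**Groups.** Assign to each $S$ one *detector* index and $s$ *satellite* indices, all distinct. These at most $2M^3\sqrt m$ indices are *special*, and the rest are *ordinary*. Draw independent Haar matrices $U_a\in O(r)$ and independent uniform signs $\chi_a$.

If $a$ is not a satellite, let $X_a=x_a\otimes U_a$. If $a$ is a satellite of $S$, with detector $d$, let
$$\widetilde X_a=x_a\otimes U_a+\mu_0\,x_d\otimes(\chi_aB_S-\sigma_{da}U_a),\qquad X_a=\widetilde X_a(\widetilde X_a^T\widetilde X_a)^{-1/2}.$$
For such a detector–satellite pair, put $H_{da}=\chi_aB_S$ and $H_{ad}=\chi_aU_aB_SU_d$. For all other pairs $i\ne a$, put $H_{ia}=\sigma_{ia}U_a$. Given $z$ and $\pi$, write
$$w_j=U_{\pi_j}z_j,\qquad h_i=\sum_{j:\pi_j\ne i}H_{i\pi_j}z_j .$$

### A. Lemmata

**Lemma 1.** If $\alpha(G)\le N^{1/4}$, then each $\zeta$ satisfies $Q_S(\zeta)>0$ for at most $M$ tuples $S$. If $\alpha(G)\ge N^{3/4}$, then some unit $\zeta$ satisfies $2|B_S\zeta|^2\ge1+\eta$ for at least $M^3$ tuples.

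*Proof.* Suppose $Q_S(\zeta)>0$. Then $\zeta_0\ne0$, and each $v\in S$ has $\zeta_v/\zeta_0>1/2$ while all its neighbors have ratio below $1/2$. The vertices with this property form an independent set depending only on $\zeta$. This leaves at most $\alpha(G)^t\le M$ tuples.

For the second claim, let $I$ be a maximum independent set and let $\zeta$ be the normalized indicator of $\{0\}\cup I$. Every $S\in I^t$ has $Q_S(\zeta)\ge1/(N+1)$. Apply (2). ∎

**Lemma 2.** With probability $1-o(1)$, the design has all the side properties listed in Theorem 2. Moreover $\mu=(1+o(1))\mu_0$, and for $|z|\le2$,
$$\frac{|f_i|}{\mu_0}=O(r^{-3})+\begin{cases}|h_i|,& i\text{ inactive},\\ |w_j/\mu_0+h_i|,& i=\pi_j.\end{cases}\tag{3}$$
The same holds for a rational design computable in time polynomial in $r$.

*Proof.* We have $\widetilde X_a^T\widetilde X_a=I+O(\mu_0^2)$. Expanding the Kronecker products gives
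$$\|U_iX_i^TX_a-\mu_0H_{ia}\|\le C\mu_0^2\qquad(i\ne a).$$
This yields the estimate of $\mu$. It also yields (3), since $\mu_0\sqrt k\le r^{-3}$.

The $X_a$ are independent and symmetric. Condition on them up to sign and apply Proposition 1(c) for each $i$. With probability $1-o(1)$,
$$\nu\le3\mu\sqrt{\log m/(m-1)}\le3\mu\sqrt{r\log m/n}.$$
Also $\mu\sqrt{\log m}=o(1)$ and $2rk\le n$.

For $\kappa=1/2$, we have $n=r(M^5+1)\le p^{1/7}$. For $\kappa=1/4$, the groups $x_a\otimes U_a$ form a tight frame with $p>2n$ that meets the Welch bound. Modifying the satellites changes this matrix by at most $C\mu_0(M^3\sqrt m)^{1/2}=o(1)$ in norm, so $X$ is near-optimal.

Finally, carry out the construction to polynomial precision. Write each group as the first $r$ columns of a product of Householder reflections, and round the reflection vectors to rationals. This gives exactly orthonormal rational groups within $m^{-2}$ of the original ones. All the estimates survive, with $4$ in place of $3$ in the bound on $\nu$. ∎

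The next lemma supplies a probability small enough for a union bound over coefficients.

**Lemma 3.** Let $\xi_1,\dots,\xi_m$ be independent, and let each event $F_\pi$ be determined by $\xi_{\pi_1},\dots,\xi_{\pi_k}$. Suppose that $\Pr_{\pi,\xi}(F_\pi\mid\xi_a,\ a\in R)\le p_0$ almost surely, for every set $R$ of at most $kM$ indices. Then $\Pr_\pi(F_\pi)\le ep_0$ with probability at least $1-e^{-M}$ over $\xi$.

*Proof.* Draw independent tuples $\pi^1,\dots,\pi^M$. Conditioning successively on the earlier tuples and the variables they index gives
$$\mathbb E_\xi\big[\Pr_\pi(F_\pi)^M\big]=\Pr(F_{\pi^1}\cap\dots\cap F_{\pi^M})\le p_0^M .$$
Apply Markov's inequality. ∎

**Lemma 4.** Suppose $\alpha(G)\le N^{1/4}$, and fix a unit vector $z\in\mathbb R^{rk}$. With probability at least $1-2e^{-M}$ over the design, all but a fraction $1/(rm)$ of the tuples $\pi$ satisfy
$$|w_j/\mu_0+h_{\pi_j}|^2-|h_i|^2\ge\frac{|z_j|^2}{2\mu_0^2}-\theta-\frac{11\tau^2}\eta\tag{4}$$
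for every $j$ and every inactive $i$.

*Proof.* We apply Lemma 3 twice, with $\xi_a=(U_a,\chi_a)$. The first event is that $\pi$ contains no detector and (4) fails. It depends only on the active variables. The second event is that $\pi$ contains a detector and (4) fails. For this one we first fix all special variables, after which it too depends only on the active variables.

In either application, fix $R$ with at most $kM$ elements, together with the variables it indexes. Call $\pi$ *irregular* if it contains one of the following:

1. three satellites;
2. a detector or a member of $R$, together with a second entry that is special or lies in $R$;
3. two satellites $\pi_j,\pi_l$ of the same $S$, with $Q_S(z_j+z_l)>0$ or $Q_S(z_j-z_l)>0$.

The first two cases have probabilities at most $k^3M^9m^{-3/2}$ and $7k^2M^7m^{-3/2}$. Each of these is at most $M^{-10}/m$. By Lemma 1, the third case has probability at most $k^2M(s/m)^2\le1/(r^2m)$.

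Now fix a regular $\pi$ of the kind relevant to the application. At most one of its positions is *frozen*, meaning that its variable has been fixed. The other $w_j$ are independent, with uniform directions and norms $|z_j|$.

Let $J_i$ be the set of positions $j$ for which $\{i,\pi_j\}$ is a detector–satellite pair. Regularity has three consequences:

- $J_i$ is empty for active $i$, and always has at most two elements.
- If $J_i$ is nonempty, it contains any frozen position.
- If $J_i$ has two elements, no position is frozen.

Define
$$h_i^0=\sum_{j:\pi_j\ne i}\sigma_{i\pi_j}w_j,\qquad e_i=\sum_{j\in J_i}H_{i\pi_j}z_j,\qquad e_i^0=\sum_{j\in J_i}\sigma_{i\pi_j}w_j .$$
Put $W_i=h_i^0-e_i^0$ and $b_i^2=\sum_{j\in J_i}|z_j|^2$, so that $h_i=W_i+e_i$.

We claim that $|e_i|^2\le(1-\eta)b_i^2$. When $J_i$ has one element, this is the norm bound in (2). When $J_i=\{j,l\}$, the exclusion of case 3 and (2) give
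$$|e_i|^2=|B_S(z_j\pm z_l)|^2\le\tfrac12(1-\eta)|z_j\pm z_l|^2\le(1-\eta)b_i^2 .$$

For large $C_0$, the following hold for all $i,j$, except with conditional probability $m^{-2}$:
$$\Big||h_i^0|^2-\sum_{j:\pi_j\ne i}|z_j|^2\Big|\le\tau,\qquad|\langle w_j,h^0_{\pi_j}\rangle|\le\tau|z_j|,\tag{5}$$
$$|\langle e_i,W_i\rangle|\le\tau b_i,\qquad|\langle e_i^0,W_i\rangle|\le\tau b_i,\qquad|e_i^0|^2\ge(1-\tau)b_i^2.\tag{6}$$
The first bound follows from Proposition 1(b), because $|h_i^0|$ is a $1$-Lipschitz function of the unfrozen directions. It implies $|h_i^0|\le2$ and $|W_i|\le4$. Each remaining nontrivial bound concerns the inner product of two independent vectors, at least one of which is rotation invariant. So Proposition 1(a) applies, and we take a union bound.

By (6) and $\tau\le\eta/2$, every inactive $i$ satisfies
$$|h_i|^2-|h_i^0|^2\le-\tfrac\eta2b_i^2+4\tau b_i\le8\tau^2/\eta.\tag{7}$$
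For active indices we have $h_{\pi_j}=h^0_{\pi_j}$, and
$$|h^0_{\pi_j}|^2\ge|h_i^0|^2-|z_j|^2-2\tau|z_j|-\theta.\tag{8}$$
For $\kappa=1/2$, this follows from the identity $h_i^0=w_j+h^0_{\pi_j}$ and the second bound in (5). For $\kappa=1/4$, it follows from the first bound in (5).

Put $u=|z_j|/\mu_0$. By (5), (7) and (8), the left side of (4) is at least
$$(1-\mu_0^2)u^2-2(1+\mu_0)\tau u-\theta-8\tau^2/\eta\ \ge\ u^2/2-3\tau^2-\theta-8\tau^2/\eta .$$
This gives (4). Both applications of Lemma 3 therefore hold with $p_0=2/(r^2m)$, and $2ep_0\le1/(rm)$. ∎

### B. Proof of Theorem 1

Here $X$ is any design satisfying the hypotheses, and we may assume $\mu>0$. We choose $z$ at random with prescribed norms $|z_j|$. We then show that, with probability greater than $1/(100m)$, some inactive group strictly outranks an active one. By averaging, the same holds for some fixed $z$, and so $\varphi\ge\min_j|z_j|/|z|$.

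Let $b=\pi_k$ and $g_i=X_i^T\sum_{j<k}X_{\pi_j}z_j$. For inactive $i$, expansion gives
$$|f_i|^2-|f_b|^2\ge|g_i|^2-|g_b|^2+2\langle z_k,v\rangle-|z_k|^2,\qquad v=X_b^TX_ig_i-g_b.\tag{9}$$

*(a)* Choose $i_0\ne a$ and a unit vector $z_1$ with $|X_{i_0}^TX_az_1|=\mu$. Give $z_2,\dots,z_k$ independent uniform directions and norm
$$\lambda=\min\{\mu/(5\sqrt r),\,k^{-1/2}\}.$$
With probability at least $1/(2m)$, we have $\pi_1=a$ and $i_0\notin\{\pi_2,\dots,\pi_{k-1}\}$. Given this, symmetry of $(z_2,\dots,z_{k-1})$ yields $|g_{i_0}|\ge\mu$ with probability at least $1/2$.

Let $i$ maximize $|g_i|$ outside $\{\pi_1,\dots,\pi_{k-1}\}$. With conditional probability at least $2/3$, we have $b\ne i$. Then $i$ is inactive and $|g_i|\ge\max\{\mu,|g_b|\}$. There are two cases.

- If $|g_b|\le\frac34|g_i|$, then (9) is positive whenever $\langle z_k,v\rangle\ge0$. This has probability at least $1/2$.
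- Otherwise $|v|\ge|g_b|-\mu|g_i|\ge\mu/4$. Then (9) is positive whenever $\langle z_k,v\rangle\ge\lambda|v|/(2\sqrt r)$. A coordinate of a uniform unit vector has second moment $1/r$ and fourth moment at most $3/r^2$. By the Paley–Zygmund inequality and symmetry, this event has probability at least $3/32$.

The total probability is at least $1/(64m)$. Since $|z|\le\sqrt2$, we obtain $\varphi\ge\lambda/\sqrt2$, which proves (a).

*(b)* Let $A=X^TX-I$, with blocks $A_{ij}$. Put $\rho=r/n$ and $\omega^2=\|A\|_F^2/(rm^2)$. Since $\|A\|_F^2\ge p^2/n-p$, we have $\omega^2\ge\rho/2\ge\mu^2/18$. Also $\|A\|\le4m\rho$.

For independent uniform indices $a,a',i,b$, let $\Delta=A_{ai}A_{ia'}-A_{ab}A_{ba'}$. Then, provided $\rho\le1/64$,
$$\mathbb E\|\Delta\|_F^2=2\,\mathbb E_i\big\|\mathbb E_aA_{ia}A_{ai}\big\|_F^2-\frac{2\|A^2\|_F^2}{m^4}\ge2r\omega^4-32\rho^2r\omega^2\ge r\omega^4 .$$
Here we used $\|Y\|_F^2\ge(\operatorname{tr}Y)^2/r$ for $r\times r$ matrices, and Jensen's inequality.

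Always $\|\Delta\|_F^2\le4r\mu^4$. Hence $\|\Delta\|_F\ge c\sqrt r\mu^2$ with probability at least $c$. This remains true conditionally on the four indices being distinct, because $m\ge2n/r$ is large.

We may therefore take $a=\pi_1$, $a'=\pi_2$, $b=\pi_k$, and $i$ a uniform inactive index. Give all $z_j$ independent uniform directions, with $|z_1|=|z_2|=1$ and
$$|z_j|=\lambda=\min\{c_1\mu r^{-1/4},\,k^{-1/2}\}\qquad(j\ge3).$$
Given the indices, $z_1^T\Delta z_2$ has second moment $\|\Delta\|_F^2/r^2$ and fourth moment at most $9\|\Delta\|_F^4/r^4$. By Paley–Zygmund, its modulus is at least $c\mu^2/\sqrt r$ with overall probability at least $c$.

Let $D=|g_i|^2-|g_b|^2$. The alternating sum of $D$ over the four sign choices $(\pm z_1,\pm z_2)$ equals $8z_1^T\Delta z_2$. So $|D|\ge c\mu^2/\sqrt r$ with probability at least $c$. Exchanging $i$ and $b$ shows that $D$ is symmetric. Given everything else, $\langle z_k,v\rangle\ge0$ with probability at least $1/2$.

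For small $c_1$, (9) is thus positive with probability at least a constant. That constant exceeds $1/(100m)$ for large $m$. Since $|z|\le\sqrt3$, part (b) follows. ∎

### C. Proof of Theorem 2

We show that the constructed design satisfies, with probability $1-o(1)$,
$$\alpha(G)\le N^{1/4}\ \Longrightarrow\ \varphi_{1/(rm)}\le C(N\log r)\,\mu r^{-\kappa},\tag{10}$$
$$\alpha(G)\ge N^{3/4}\ \Longrightarrow\ \varphi_{r/m}\ge c\mu/(N\log r).\tag{11}$$

*Proof of (10).* The unit sphere of $\mathbb R^{rk}$ has a $(1/m)$-net with at most $(3m)^{rk}=e^{o(M)}$ points. So the conclusion of Lemma 4 holds at every net point with probability $1-o(1)$.

Given a unit vector $z$, let $z'$ be a nearest net point, and let $\pi$ satisfy (4) for $z'$. Passing from $z$ to $z'$ changes each $|f_i|/\mu_0$ by at most $\sqrt k/(m\mu_0)\le r^{-3}$.

Put $u_*=(2\theta+24\tau^2/\eta)^{1/2}$. If $|z_j|\ge2\mu_0u_*$, then $|z'_j|\ge\mu_0u_*$, so the right side of (4) is at least $\tau^2/\eta\ge1/r$. Since $|h_i|\le\sqrt k\le\sqrt r$, the two norms in (4) differ by at least $\frac13r^{-3/2}$. This exceeds the errors in (3) and in the passage to the net.

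Thus $\pi_j$ strictly outranks every inactive group, and GroTh returns it. Hence $\varphi_{1/(rm)}\le2\mu_0u_*$, which gives (10).

*Proof of (11).* Take $\zeta$ from Lemma 1. Set $z_1=z_2=\zeta/\sqrt2$, and let $z_3,\dots,z_k$ be any vectors of norm $\mu_0\eta/10$. By Proposition 1(a), with probability $1-o(1)$ we have $|\langle U_a\zeta,U_b\zeta\rangle|\le\tau$ for all $a\ne b$.

Consider the event that $\pi_1,\pi_2$ are satellites of the same tuple among the $M^3$ tuples of Lemma 1, that $\chi_{\pi_1}=\chi_{\pi_2}$, and that the other entries of $\pi$ are ordinary. Whatever the signs are, its probability is at least
$$\frac12\cdot\frac{M^3(s^2/2-s)}{m^2}\ge\frac M{8m}>\frac rm .$$
On this event the corresponding detector $d$ is inactive. The small coefficients contribute $O(r^{-3})$ to each $h_i$. So (3) gives
$$\frac{|f_d|}{\mu_0}\ge\sqrt{1+\eta}-O(r^{-3}),\qquad\frac{|f_{\pi_3}|}{\mu_0}\le\frac\eta{10}+\sqrt{1+\tau}+O(r^{-3}).$$
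Since $\tau\le\eta/2$, the square roots differ by at least $\eta/5$. Also $\eta\ge r^{-1/2}$. Therefore $d$ outranks $\pi_3$, and GroTh misses an active group. Every active group has $|z_j|\ge\mu\eta|z|/12$, which proves (11).

To finish, take $r=\lceil N^{3/\epsilon}\rceil$. The construction then runs in time polynomial in $N$, and for large $N$ the implications (10) and (11) give the two alternatives of the theorem. An algorithm distinguishing them would distinguish $\alpha(G)\le N^{1/4}$ from $\alpha(G)\ge N^{3/4}$.

Each answer of such an algorithm excludes one of these two ranges, so it estimates $\alpha(G)$ within a factor $N^{3/4}$ on every graph. By Proposition 2, this implies $\mathsf{NP}\subseteq\mathsf{BPP}$. ∎

*Remark.* Taking $G$ to be a single edge in (10) gives designs with $\varphi\le C\mu r^{-\kappa}\log r$. Both parts of Theorem 1 are therefore sharp up to a logarithm, with no complexity assumption.

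## IV. Conclusions

Assuming $\mathsf{NP}\not\subseteq\mathsf{BPP}$, the best exponent of $r$ with which the true floor of GroTh can be estimated in polynomial time is $1/2$ in general and $1/4$ on near-optimal designs. Worst-case group coherence attains both.

This is a worst-case statement, and particular designs may admit better certificates. The hard designs have polynomially small coherence, their bad coefficient vectors have two dominant groups, and the near-optimal family has $p\approx2n$. We have not determined the exact logarithmic factors, or the complexity of the problem when all active groups have equal energy.

## Appendix: Concentration and Hardness Tools

**Proposition 1** ([11] for (a) and (b), [12] for (c)). Let $u_1,u_2,\dots$ be independent uniform unit vectors in $\mathbb R^r$, $r\ge3$, and let $x>0$.

(a) For a fixed unit vector $v$, $\Pr(|\langle u_1,v\rangle|>x)\le2e^{-rx^2/2}$.

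(b) If $F(u_1,\dots,u_l)\ge0$ is $1$-Lipschitz in the Euclidean metric, then $\Pr(|F-(\mathbb EF^2)^{1/2}|>x)\le Ce^{-crx^2}$.

(c) If $A_1,\dots,A_l$ are fixed $r\times r$ matrices of norm at most $\mu$, and the $\chi_a$ are independent uniform signs, then $\Pr(\|\sum_a\chi_aA_a\|>x)\le2r\,e^{-x^2/(2l\mu^2)}$.

**Proposition 2** (Zuckerman [10], derandomizing a theorem of Håstad). For every $\gamma>0$, it is NP-hard to approximate the independence number of an $N$-vertex graph within a factor $N^{1-\gamma}$.

## References

[1] W. U. Bajwa and D. G. Mixon, "Group model selection using marginal correlations: The good, the bad and the ugly," *Proc. Allerton Conf.*, 2012; arXiv:1210.2440.

[2] W. U. Bajwa, R. Calderbank and S. Jafarpour, "Why Gabor frames? Two fundamental measures of coherence and their role in model selection," *J. Commun. Netw.*, 2010.

[3] W. U. Bajwa and D. G. Mixon, "A multiple hypothesis testing approach to low-complexity subspace unmixing," arXiv:1408.1469.

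[4] R. Calderbank, A. Thompson and Y. Xie, "On block coherence of frames," arXiv:1307.7544.

[5] A. Barg, A. Mazumdar and R. Wang, "Restricted isometry property of random subdictionaries," *IEEE Trans. Inf. Theory*, 2015.

[6] A. S. Bandeira, E. Dobriban, D. G. Mixon and W. F. Sawin, "Certifying the restricted isometry property is hard," *IEEE Trans. Inf. Theory*, 2013.

[7] A. M. Tillmann and M. E. Pfetsch, "The computational complexity of the restricted isometry property, the nullspace property, and related concepts in compressed sensing," *IEEE Trans. Inf. Theory*, 2014.

[8] J. Weed, "Approximately certifying the restricted isometry property is hard," *IEEE Trans. Inf. Theory*, 2018.

[9] L. Ramesh, C. R. Murthy and H. Tyagi, "Sample-measurement tradeoff in support recovery under a subgaussian prior," arXiv:1912.11247.

[10] D. Zuckerman, "Linear degree extractors and the inapproximability of Max Clique and Chromatic Number," *Theory of Computing*, 2007.

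[11] M. Ledoux, *The Concentration of Measure Phenomenon*, AMS, 2001.

[12] J. A. Tropp, "User-friendly tail bounds for sums of random matrices," *Found. Comput. Math.*, 2012.
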